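# Hyperbolic Contraction of EM for Estimating the Centers of a Two-component Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the symmetric two-component Gaussian mixture, the basin of attraction of population EM is known to be a half-space. Existing contraction bounds compare an iterate with the truth in Euclidean distance, and their factors tend to one at the edge of the basin. We show that EM obeys a Schwarz–Pick lemma: it strictly decreases the *hyperbolic* distance between any two points of the half-space. After an explicit reweighting of this metric, EM contracts the entire basin by the factor $(1+s^2/3)^{-1/2}$, for every dimension $d$ and signal-to-noise ratio $s$. If the sample size is at least a constant multiple of $d\max\{1,s^{-4}\}$, the sample operator contracts by nearly the same factor, inside a cylinder that absorbs every orbit. For this, the bounding hyperplane must be replaced by a Lipschitz graph, which is the exact boundary of the sample basin there.

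## 1. Introduction

Much of the recent theory of the EM algorithm [4] rests on contraction inequalities. For a symmetric mixture of two Gaussians, Balakrishnan, Wainwright and Yu [1] proved one on a ball around the truth. Klusowski and Brinda [7] replaced the ball by the larger intersection of a half-space with a ball around the origin. Both results require a strong signal. Xu, Hsu and Maleki [13] and Daskalakis, Tzamos and Zampetakis [2] showed that the population iterates converge from the whole open half-space at every signal level, with a factor that depends on the initializer. Wu and Zhou [12] then analyzed the sample iterates along a randomly initialized trajectory.

This paper asks whether the basin has a natural geometry in which EM brings *every pair* of points closer together. Euclidean geometry fails, because the origin is an unstable fixed point on the boundary. Converses to Banach's theorem [9, 3] produce contracted metrics for convergent iterations, but they build them from the orbits and so presuppose convergence. The regions of [7] suggest a concrete candidate. In the Poincaré model of hyperbolic space, their half-space is a horoball and their ball is a hyperbolic half-space.

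We prove that EM does decrease hyperbolic distance, and that it continues to do so under a broad class of misspecifications. A quantitative version makes the population operator a Banach contraction of its whole basin. That version survives sampling error. It identifies exactly which points of an absorbing cylinder are attracted to the maximum likelihood estimator, and it gives a rate for all of them at once. For weak signals, the required sample size is of optimal order.

Section 2 sets up the operators. Section 3 states the population results and derives the sample contraction from three lemmas. Section 4 locates the boundary of the sample basin near the origin and treats random initializers. The longer proofs, and a closer comparison with earlier work, are in the Appendix (Section 5).

## 2. EM iterates

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y\sim\tfrac12N(\theta^*,\sigma^2I_d)+\tfrac12N(-\theta^*,\sigma^2I_d),$$
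where $d\ge2$, $\theta^*\neq0$ and $\sigma$ is known. We rescale so that $\sigma=1$. The signal-to-noise ratio is then $s:=\|\theta^*\|$. Writing $\mathbb E_n$ for the sample average, the sample and population EM operators are
$$M_n(\theta):=\mathbb E_nY\tanh\langle\theta,Y\rangle,\qquad M(\theta):=\mathbb EY\tanh\langle\theta,Y\rangle .$$
The iterates are $\hat\theta_{t+1}=M_n(\hat\theta_t)$. Both operators are odd, and $M(\theta^*)=\theta^*$. Their Jacobians $J_n$ and $J$ are symmetric and positive semidefinite. Matrix norms are operator norms.

Up to a constant, the average log likelihood is
$$\ell_n(\theta)=\mathbb E_n\log\cosh\langle\theta,Y\rangle-\|\theta\|^2/2 .$$
Its gradient is $M_n(\theta)-\theta$ and its Hessian is $J_n-I$.

Let $e:=\theta^*/s$. We write $\theta=(x,w)$ and $Y=(U,W)$ for the components along and orthogonal to $e$. Subscripts $x$ and $w$ denote the corresponding blocks of vectors and matrices. Put
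$$\mu:=\langle\theta,\theta^*\rangle=sx,\qquad\rho:=\|\theta\|.$$
With $Z\sim N(0,1)$ and $\psi=\tanh$, define
$$A(\mu,\rho):=\mathbb E\psi'(\mu+\rho Z),\qquad\bar A(\mu,\rho):=\int_0^1A(t\mu,\rho)\,dt,\qquad T:=A+s^2\bar A .$$
The Stein identity of [7], recalled in Section 5.1, takes the form
$$M(x,w)=(Tx,\,Aw).\tag{2.1}$$

## 3. Iteration error bounds

Equip the half-space $\mathcal H:=\{x>0\}$ with the length element $\|d\theta\|/x$. The resulting hyperbolic distance $d_H$ satisfies
$$\cosh d_H(\theta,\theta')=1+\frac{\|\theta-\theta'\|^2}{2xx'} .$$
By (2.1), the largest factor by which $M$ stretches hyperbolic length at $\theta$ is
$$\kappa(\theta):=\|J(\theta)\|/T(\theta).$$

Our first result gives $\kappa<1$, and it does not need the model to be correct. Call $\psi$ a *sigmoid* if it is odd and continuously differentiable, and $\psi'$ is positive and strictly decreasing on $[0,\infty)$.

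**Theorem 1.** *Let $\psi$ be a sigmoid. Let $Y'=\alpha e+\tau Z_d$, where $Z_d\sim N(0,I_d)$ is independent of the square-integrable pair $(\alpha,\tau)$, with $\tau>0$ and $\mathbb P(\alpha\ne0)>0$. Then $F(\theta):=\mathbb EY'\psi(\langle\theta,Y'\rangle)$ maps $\mathcal H$ into itself, and its Jacobian satisfies*
$$\|\nabla F(\theta)\|<\frac{\langle F(\theta),e\rangle}{\langle\theta,e\rangle},\qquad\theta\in\mathcal H.\tag{3.1}$$
*Consequently $d_H(F(\theta),F(\theta'))<d_H(\theta,\theta')$ for all distinct $\theta,\theta'\in\mathcal H$. In particular, this holds for $F=M$.*

Thus the data may have any number of spherical components centered on the line $\mathbb Re$, with arbitrary weights and variances. The variance assumed by the algorithm may also be wrong.

**Remark.** No other length element of the form $\|d\theta\|/x^p$ works for $M$. On the hyperplane $x=0$ we have $\|J\|=T=(1+s^2)A(0,\rho)$, which takes values on both sides of one. The stretching factor tends to $T^{1-p}$ there, so $p=1$ is forced.

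Because $\kappa\to1$ at the boundary, a uniform factor requires a reweighting. Let $D(\theta):=d_H(\theta,\theta^*)$, so that $\cosh D=(\rho^2+s^2)/(2\mu)$. Let $\Delta$ be the path metric on $\mathcal H$ with length element $\lambda(\theta)\|d\theta\|$, where
$$\lambda(\theta):=\frac{\cosh D(\theta)}{x}=\frac{\|\theta\|^2+s^2}{2s\,x^2}.\tag{3.2}$$
This metric is complete, since it dominates $d_H$ and is locally comparable to it. The weight depends only on $D$, so hyperbolic geodesics from $\theta^*$ remain shortest paths. Hence
$$\Delta(\theta,\theta^*)=\sinh D(\theta)=\frac{\|\theta-\theta^*\|\,\|\theta+\theta^*\|}{2\langle\theta,\theta^*\rangle}.\tag{3.3}$$

**Theorem 2.** *Let $\gamma:=(1+s^2/3)^{-1/2}$. For every $s>0$ and all $\theta,\theta'\in\mathcal H$,*
$$\Delta(M(\theta),M(\theta'))\le\gamma\,\Delta(\theta,\theta').$$
*In differential form, for all $\theta\in\mathbb R^d$,*
$$\frac{\|M(\theta)\|^2+s^2}{\|\theta\|^2+s^2}\cdot\frac{\|J(\theta)\|}{T(\theta)^2}\le\gamma.\tag{3.4}$$
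*No factor smaller than $(1+4s^2)^{-1/2}$ is valid for $\Delta$, even when $\theta'=\theta^*$.*

Theorems 1 and 2 are proved in Section 5.3. For the regions $\mathcal D_{a,r}:=\{x\ge as,\ \rho\le rs\}$ of [7], where $0<a<1\le r$, we obtain a Euclidean bound with no condition linking $a$, $r$ and $s$.

**Corollary 1.** *For all $\theta,\theta'\in\mathcal D_{a,r}$ and $t\ge0$,*
$$\|M^t(\theta)-M^t(\theta')\|\le\frac{1+r^2}{a^2}\,\gamma^t\,\|\theta-\theta'\|.$$

*Proof.* We have $\lambda\ge1/(2s)$ on $\mathcal H$, and $\lambda\le(1+r^2)/(2sa^2)$ on the convex set $\mathcal D_{a,r}$. Now apply Theorem 2. ∎

We turn to the sample operator. Write $s_-:=\min\{s,1\}$ and $s_+:=\max\{s,1\}$, so that $s_-s_+=s$. Fix $r\ge2$ and $\delta\in(0,1)$, and define
$$\mathcal K:=\{|x|\le rs,\ \|w\|\le rs_-\},\qquad\epsilon:=\sqrt{\frac{d+\log(1/\delta)}n}.$$
The positive constants $c$ and $C$ depend only on $r$ and may change from line to line. For a sufficiently small $c_0=c_0(r)$, we assume
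$$\epsilon\le c_0s_-^2.\tag{3.5}$$
Under (3.5), the next three lemmas hold on a single event $\mathcal E$ of probability at least $1-\delta$. The event is defined in Section 5.4, and the lemmas are proved in Section 5.5.

**Lemma 1.** *Both $M$ and $M_n$ map $\mathcal K$ into itself. Moreover, $M_n^t(\mathbb R^d)\subset\mathcal K$ whenever $t\ge1+20s_-^{-2}\log(1/s_-)$.*

**Lemma 2.** *There is an odd function $g$ on $\{\|w\|\le rs_-\}$, with Lipschitz constant at most $C\epsilon/(ss_-)$, whose graph $\mathcal G:=\{(g(w),w)\}\subset\mathcal K$ satisfies $M_n(\mathcal G)\subset\mathcal G$. The graph contains no local maximum of $\ell_n$.*

Define the height above the graph by $h(\theta):=x-g(w)$. The next lemma says that $M_n$ acts on $h$ as $M$ acts on $x$. The error is relative, however close $\theta$ is to $\mathcal G$.

**Lemma 3.** *On $\mathcal K$ we have $T\ge c$ and*
$$|h(M_n(\theta))-Th(\theta)|\le C\epsilon T|h(\theta)|,\qquad\|J_n-J\|\le C\epsilon T,\qquad\|M_n-M\|\le C\epsilon s.$$
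*In addition, $\|M_n(\theta^*)-\theta^*\|\le C\epsilon s_-$.*

Let $\mathcal K_+:=\{\theta\in\mathcal K:h(\theta)>0\}$. Let $\Delta_n$ be the path metric on $\mathcal K_+$ obtained by replacing $x$ with $h$ in (3.2), so that its density is
$$\lambda_n(\theta):=\frac{\|\theta\|^2+s^2}{2s\,h(\theta)^2}.$$

**Theorem 3.** *Assume (3.5). On the event $\mathcal E$, the following statements hold.*

1. *The space $(\mathcal K_+,\Delta_n)$ is complete, and $M_n$ is a contraction of it with factor $\gamma_n:=\gamma+C\epsilon\le(1+\gamma)/2$.*
2. *If $\hat\theta$ is the fixed point of this contraction, then $\pm\hat\theta$ are the maximum likelihood estimators and the only local maxima of $\ell_n$. They satisfy $\|\hat\theta-\theta^*\|\le C\epsilon/s_-$.*
3. *The iterates from $\hat\theta_0\in\mathcal K$ converge to $\hat\theta$ if and only if $h(\hat\theta_0)>0$. In that case*
$$\|\hat\theta_t-\hat\theta\|\le C\,\frac{s^2}{h(\hat\theta_0)}\,\gamma_n^t\qquad\text{for all }t\ge0.\tag{3.6}$$

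*Proof.* By Lemmas 1 and 3, $M_n(\mathcal K_+)\subset\mathcal K_+$. Since $\|M\|\le Cs$ and $T\ge c$ on $\mathcal K$, Lemma 3 and (3.4) give
$$\frac{\lambda_n(M_n(\theta))\,\|J_n(\theta)\|}{\lambda_n(\theta)}\le(1+C\epsilon)\,\frac{\|M(\theta)\|^2+s^2}{\|\theta\|^2+s^2}\cdot\frac{\|J\|+C\epsilon T}{T^2}\le\gamma+C\epsilon .$$
Integrating along paths proves the contraction. Because $1-\gamma\ge s_-^2/8$, condition (3.5) ensures $\gamma_n\le(1+\gamma)/2$.

For small $c_0$, the function $h$ is $2$-Lipschitz and $|g|\le s/2$. On $\mathcal K_+$ we have $h\le Cs$ and $s/(2h^2)\le\lambda_n\le Cs/h^2$. Therefore
$$\|\theta-\theta'\|\le Cs\,\Delta_n(\theta,\theta'),\qquad\Big|\frac s{h(\theta)}-\frac s{h(\theta')}\Big|\le4\Delta_n(\theta,\theta'),\qquad\Delta_n(\theta,\theta^*)\le\frac{Cs}{h(\theta)}.\tag{3.7}$$
For the last bound, move parallel to $e$ until $x=s$, and then move straight to $\theta^*$. By the first two bounds, a Cauchy sequence converges in norm to a point of $\mathcal K_+$. It also converges in $\Delta_n$, because $\mathcal K$ is convex and $\lambda_n$ is bounded near the limit. This proves the first statement, and Banach's theorem supplies $\hat\theta$.

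By the last part of Lemma 3,
$$\Delta_n(\theta^*,\hat\theta)\le\frac{\Delta_n(\theta^*,M_n(\theta^*))}{1-\gamma_n}\le\frac{C\epsilon}{ss_-}\le C.$$
Together with (3.7), this gives the error bound for $\hat\theta$ and also (3.6). The closed set $\mathcal G\cup(-\mathcal K_+)$ is mapped into itself and does not contain $\hat\theta$. This completes the third statement.

Finally, any local maximum of $\ell_n$ is a fixed point of $M_n$. It lies in $\mathcal K\setminus\mathcal G$ by Lemmas 1 and 2, so it equals $\pm\hat\theta$. Since $\ell_n$ is even and tends to $-\infty$ at infinity, both points are global maxima. ∎

**Remark.** For bounded $s$ and $n\gtrsim d$, the minimax error is of order $\min\{s,\ s^{-1}\sqrt{d/n}\}$ [12]. So for $s\le1$ and fixed $\delta$, neither (3.5) nor the error bound can be improved in order. We do not claim that $n\gtrsim d$ is necessary when $s$ is large.

## 4. Initialization strategy

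Theorem 3 reduces the quality of an initializer to one number, its height above $\mathcal G$. We first show that $\mathcal G$ cannot be replaced by the population hyperplane. In fact, the slope in Lemma 2 has the correct order for fixed $\delta$.

**Proposition 4.** *Assume (3.5). On $\mathcal E$, the graph $\mathcal G$ has a tangent plane at the origin, and its normal is the leading eigenvector $v$ of $\Sigma_n:=\mathbb E_nYY^\top$. Moreover,*
$$\|\nabla g(0)\|\ge\frac{\chi}{3ss_-\sqrt n},$$
*where $\chi\geq0$ is a random variable with $\chi^2\sim\chi^2_{d-1}$.*

*Proof.* We have $\Sigma_n=J_n(0)$, so Lemma 3 gives $\|\Sigma_n-(I+s^2ee^\top)\|\le C\epsilon s_+^2\le Cc_0s^2$. Hence the leading eigenvalue $\omega$ is simple, $|v_x|>\|v_w\|$, and $\|\omega I-(\Sigma_n)_{ww}\|\le2s^2$.

Suppose $\theta_k\in\mathcal G\setminus\{0\}$ tends to zero and $\theta_k/\|\theta_k\|\to u$. For each $t$, we have $M_n^t(\theta_k)/\|\theta_k\|\to\Sigma_n^tu$. This limit lies in the cone $\{|x|\le\|w\|\}$, which contains $\mathcal G$. If $\langle u,v\rangle\ne0$, the direction of $\Sigma_n^tu$ would tend to $\pm v$, which lies outside the cone. So $u\perp v$, and $\nabla g(0)=-v_w/v_x$.

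Let $\zeta:=\mathbb E_nUW$. The eigenvalue equation gives $v_x\zeta=(\omega I-(\Sigma_n)_{ww})v_w$, and therefore $\|\nabla g(0)\|\ge\|\zeta\|/(2s^2)$. Conditioning on the $U_i$ shows that $\chi^2:=n\|\zeta\|^2/\mathbb E_nU^2$ is $\chi^2_{d-1}$. The result follows because $\mathbb E_nU^2\ge s_+^2/2$ on $\mathcal E$. ∎

Since the boundary is a graph, a Gaussian initializer stays away from it by a one-dimensional calculation. No estimate of $s$ is needed.

**Proposition 5.** *Assume (3.5). On $\mathcal E$, the iterates converge to $\hat\theta$ or $-\hat\theta$ from Lebesgue-almost every point of $\mathbb R^d$. If $\hat\theta_0\sim N(0,I_d/n)$ is independent of the data, then with probability at least $1-3\delta$,*
$$\min_\pm\|\hat\theta_t\pm\theta^*\|\le C\,\frac{s^2\sqrt n}{\delta}\,\gamma_n^t+\frac{C\epsilon}{s_-}\qquad\text{for all }t\ge0.$$

*Proof.* The observations span $\mathbb R^d$, so $J_n$ is everywhere invertible. Preimages of null sets under $M_n$ are therefore null. By Lemma 1 and Theorem 3, the exceptional initializers form the null set $\bigcup_tM_n^{-t}(\mathcal G)$.

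With probability at least $1-\delta$, the Gaussian initializer has norm at most $2\epsilon$ and so lies in $\mathcal K$. Given the data and $w$, its coordinate $x$ has density at most $\sqrt{n/(2\pi)}$. Thus $|x-g(w)|\le\delta/\sqrt n$ has conditional probability at most $\delta$. Apply (3.6) and symmetry. ∎

**Remark.** The first assertion covers any initializer that has a density given the data, including the one proposed in [7]. The guarantee there requires $s\gtrsim\sqrt{d\log d}$ and repeated draws. Under (3.5), one draw suffices for convergence at any signal level.

## 5. Appendix

### 5.1 Stein's lemma and the Jacobian

For a general sigmoid $\psi$, define $M$, $J$, $A$, $\bar A$ and $T$ with $\psi$ in place of $\tanh$. Since $y\psi(\langle\theta,y\rangle)$ is even in $y$, we may compute them with $Y\sim N(\theta^*,I_d)$. As in [7], Stein's lemma gives
$$M(\theta)=A\theta+B\theta^*,\qquad B:=\mathbb E\psi(\mu+\rho Z)=\mu\bar A,$$
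which is (2.1).

For $\psi=\tanh$, let primes on $A$ denote derivatives in $\mu$. These are bounded uniformly in $(\mu,\rho)$. Both $A$ and $B$ satisfy the heat equation $\partial_\rho=\rho\,\partial_\mu^2$, so
$$J=A(I+\theta^*\theta^{*\top})+A'(\theta\theta^{*\top}+\theta^*\theta^\top)+A''\theta\theta^\top.\tag{5.1}$$

A second expression holds for every sigmoid. For $\theta\in\mathcal H$, put $b:=\mu/\rho$ and $b_\perp:=\sqrt{s^2-b^2}$. Let $V\sim N(b,1)$, and define a tilted expectation and its moments by
$$\tilde{\mathbb E}f(V):=\frac{\mathbb Ef(V)\psi'(\rho V)}{\mathbb E\psi'(\rho V)},\qquad\beta_j:=\tilde{\mathbb E}V^j.$$
Choose an orthonormal basis in which $\theta=(\rho,0,\dots,0)$ and $\theta^*=(b,b_\perp,0,\dots,0)$. Then $J=\mathbb EYY^\top\psi'(\langle\theta,Y\rangle)$ becomes
$$\frac JA=\begin{pmatrix}\beta_2&\beta_1b_\perp\\\beta_1b_\perp&1+b_\perp^2\end{pmatrix}\oplus I_{d-2}.\tag{5.2}$$
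Differentiating the density of $V$ also gives
$$\partial_b\log A(\rho b,\rho)=\beta_1-b.\tag{5.3}$$

### 5.2 Expectations of a sigmoid

We use Chebyshev's association inequality in the following form: tilting a law by a decreasing function lowers the mean of an increasing function.

**Lemma 4.** *For any sigmoid and any $b,\rho>0$, we have $0<\beta_1<b$ and $\beta_2<1+b^2$. Hence $A$ is strictly decreasing in $|\mu|$, and $\bar A>A$ for $\mu\neq0$.*

*Proof.* The tilt is a strictly decreasing function of $|V|$. Both $V^2$ and $\mathbb E[V\mid|V|]=|V|\tanh(b|V|)$ are nonnegative and strictly increasing in $|V|$. This proves the moment bounds. The rest follows from (5.3), since $A$ is even in $\mu$. ∎

**Lemma 5.** *Let $\psi=\tanh$ and $b,\rho>0$. Define*
$$G:=\sqrt{1+3\rho^2+3\mu^2},\qquad\xi:=\frac{2\rho^2}{2\rho^2+G},\qquad\nu:=1-\xi.$$
*Then $\beta_1\le\nu b$, $\ \beta_2\le\nu+\nu^2b^2$, and $\bar A\ge A\exp(\xi b^2/3)$.*

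*Proof.* The tilted density has logarithmic derivative $b-v-2\rho\tanh(\rho v)$. Put $k(y):=\tanh(y)/y$. Integration by parts gives
$$b=\tilde{\mathbb E}\,V[1+2\rho^2k(\rho V)],\qquad1+b\beta_1=\tilde{\mathbb E}\,V^2[1+2\rho^2k(\rho V)].\tag{5.4}$$

For $j=1,2$, the formula $Q_jf:=\tilde{\mathbb E}[V^jf(|V|)]/\beta_j$ defines a probability law for $|V|$, because $\mathbb E[V\mid|V|]\ge0$. Removing the tilt can only increase its second moment, so
$$Q_jV^2\le\frac{\mathbb EV^{j+2}}{\mathbb EV^j}\le3+3b^2.$$
Since $|\sinh y|\ge|y|$, we have $k(y)\ge(1+y^2)^{-1/2}$. Jensen's inequality then yields $Q_jk(\rho V)\ge1/G$. As $1+2\rho^2/G=1/\nu$, the identities (5.4) give $\beta_1\le\nu b$ and $\beta_2\le\nu(1+b\beta_1)\le\nu+\nu^2b^2$.

For fixed $\rho$, lowering $b$ increases $\xi$. Integrating (5.3) from $tb$ to $b$ therefore gives
$$A(t\mu,\rho)\ge A(\mu,\rho)\exp\{\xi b^2(1-t^2)/2\}.$$
Average over $t\in[0,1]$ and apply Jensen's inequality again. ∎

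The last lemma of this subsection is needed only for the sample operator. Define
$$q(x):=\min\{s_+,1/|x|\}.$$

**Lemma 6.** *Let $\psi=\tanh$. For all $\theta$,*
$$1-\mu^2-\rho^2\le A\le\bar A\le(1+\rho^2)^{-1/2},\qquad T-A\ge s_-^2T/2.$$
*On $\mathcal K$ we have $T\ge cs_+^2/(1+s_+|x|)$. In particular, $1+s_+q(x)\le CT$ on $\mathcal K$.*

*Proof.* The lower bound on $A$ follows from $\operatorname{sech}^2y\ge1-y^2$. By Lemma 4, $A\le\bar A\le A_0:=A(0,\rho)$. Stein's lemma and the Cauchy–Schwarz inequality give
$$\rho^2A_0^2=[\mathbb EZ\tanh(\rho Z)]^2\le1-A_0\le1-A_0^2,$$
which proves the upper bound. Also, $T-A=s^2\bar A\ge s^2T/(1+s^2)\ge s_-^2T/2$.

Now let $\theta\in\mathcal K$. If $s\le1$, then $\mu$ and $\rho$ are bounded, so $T\ge A\ge c$. If $s\ge1$, take $\mu\ge0$ by symmetry and note that $\rho\le r+\mu$. Since $\partial_\rho B=\rho A'\le0$, a monotonicity also used in [7], we get $T\ge s^2\bar A(\mu,r+\mu)$. The function $(1+\mu)\bar A(\mu,r+\mu)$ is continuous and positive on $[0,\infty)$, and it tends to $\mathbb P(|Z|\le1)$. It is therefore bounded away from zero.

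The final assertion uses $s_+|x|\le rs_+^2$ and $q(x)\le2s_+/(1+s_+|x|)$. ∎

### 5.3 Contractivity and discussion

*Proof of Theorem 1.* First let $Y'=Y$. The norm of a matrix with nonnegative entries is monotone in those entries. By Lemma 4, the $2\times2$ block in (5.2) is entrywise at most $I_2+(b,b_\perp)(b,b_\perp)^\top$, whose norm is $1+s^2$. Hence
$$\|J\|\le(1+s^2)A<A+s^2\bar A=T.$$
This is (3.1). By continuity, the non-strict inequality also holds at $s=0$.

In general, condition on $(\alpha,\tau)$. The conditional map is $\theta\mapsto\tau M(\tau\theta)$, with $M$ computed at signal level $|\alpha|/\tau$. It satisfies the non-strict form of (3.1), and the strict form when $\alpha\ne0$. The left side of (3.1) is convex in $F$ and the right side is linear, so averaging proves (3.1). Differentiation under the expectation is valid because $\psi'$ is bounded and $\mathbb E\|Y'\|^2<\infty$.

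Inequality (3.1) implies $F(\mathcal H)\subset\mathcal H$. Integrating it along a hyperbolic geodesic gives the statement about distances. ∎

*Proof of Theorem 2.* By Lemma 5, the block in (5.2) is entrywise at most
$$P:=\begin{pmatrix}\nu+\nu^2b^2&\nu bb_\perp\\\nu bb_\perp&1+b_\perp^2\end{pmatrix}.$$
The eigenvalues of $P$ satisfy $\nu\le p_2\le p_1\le1+s^2$ and $p_1\ge1$. Thus $\|J\|\le Ap_1$. Evaluating the characteristic polynomial at $1+s^2$ gives
$$(1+s^2-p_1)(1+s^2-p_2)=b^2[\xi+(1-\nu^2)s^2]\ge\xi b^2(1+s^2).$$
Since $1+s^2-p_2\le s^2+\xi$, it follows that
$$\|J\|\le(1+s^2)A\Big(1-\frac{\xi b^2}{s^2+\xi}\Big).$$
On the other hand, Lemma 5 and the weighted AM–GM inequality give
$$T\ge(1+s^2)A\exp\Big\{\frac{s^2\xi b^2}{3(1+s^2)}\Big\}.$$
Combining these bounds and using $s^4/(1+s^2)\ge s^2-1$, we obtain
$$\log\frac1\kappa\ \ge\ \frac{\xi b^2}{s^2+\xi}\Big(1+\frac{s^4}{3(1+s^2)}\Big)\ \ge\ \frac{2(2+s^2)\mu^2}{3[s^2G+2(1+s^2)\rho^2]}.\tag{5.5}$$

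Next we express this in terms of $D$. Put
$$p:=\frac{s^2}{\rho^2+s^2},\qquad z:=\frac{s^2}{3\cosh^2D}=\frac{4p^2\mu^2}{3s^2}.$$
Then (5.5) reads $\log\kappa^{-2}\ge(2+s^2)z/\Xi$, where $\Xi:=p^2G+2(1+s^2)p(1-p)$. Using $G\le1+\tfrac32\rho^2+\sqrt3\mu$, we find
$$\begin{aligned}\Xi&\le p^2+2p(1-p)+\tfrac72s^2p(1-p)+\tfrac32s\sqrt z\\&\le1+\tfrac78s^2+\tfrac32s\sqrt z\\&\le\sqrt{(1+\tfrac78s^2)^2+\tfrac94s^2}\,\sqrt{1+z}\\&\le(2+s^2)\sqrt{1+z}.\end{aligned}$$
Therefore $\log\kappa^{-2}\ge z/\sqrt{1+z}\ge\log(1+z)$. Equivalently,
$$\kappa(\theta)\le\frac{\gamma\cosh D}{\sqrt{1+\gamma^2\sinh^2D}}=\frac{d}{dD}\operatorname{arsinh}(\gamma\sinh D).\tag{5.6}$$

Integrate (5.6) along the hyperbolic geodesic from the fixed point $\theta^*$ to $\theta$. This gives $\sinh D(M(\theta))\le\gamma\sinh D(\theta)$. The denominator in (5.6) is consequently at least $\cosh D(M(\theta))$, and so
$$\kappa(\theta)\cosh D(M(\theta))\le\gamma\cosh D(\theta).$$
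This says $\lambda(M(\theta))\|J(\theta)\|\le\gamma\lambda(\theta)$, which is (3.4) on $\mathcal H$. It extends to $\mathbb R^d$ by symmetry and continuity. Integration along paths proves the contraction in $\Delta$.

For the lower bound, let $\theta$ approach a point $(0,w)$ with $\|w\|=s$. Write $A_0=A(0,s)$, which is at most $(1+s^2)^{-1/2}$ by Lemma 6. By (2.1) and (3.3),
$$\frac{\Delta(M(\theta),\theta^*)}{\Delta(\theta,\theta^*)}\longrightarrow\frac{1+A_0^2}{2A_0(1+s^2)}\ge\frac{2+s^2}{2(1+s^2)^{3/2}}\ge\frac1{\sqrt{1+4s^2}}.\qquad∎$$

The closest population result is Theorem 2 of [2]. It states that
$$\|M(\theta)-\theta^*\|\le\exp\{-\min(\rho,b)^2/2\}\,\|\theta-\theta^*\|\qquad\text{on }\mathcal H.$$
That factor is smaller than $\gamma$ near $\theta^*$. However, it is $1-O(s^2/d)$ in a typical random direction, and it does not compare two orbits. Our local factor is also exponentially small away from the boundary. The last expression in (5.5) increases in $\mu$ and decreases in $\rho$, and substituting $\mu=as^2$ and $\rho=rs$ gives $\kappa\le\exp\{-(as/r)^2/6\}$ on $\mathcal D_{a,r}$.

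For the sample problem, Mei, Bai and Montanari [8] locate the local maxima in a bounded region when $s$ is fixed and $n\gtrsim d\log d$. Wu and Zhou [12] prove convergence to the maximum likelihood estimator from a small random initializer. They assume that $s$ is bounded and that $ns^4/d$ exceeds a power of $\log n$. Theorem 3 removes the logarithms and the bound on $s$. Its main additions are the description of the basin and a contraction that holds throughout $\mathcal K_+$ with no additive error.

Some ingredients are classical. In one dimension, Theorem 1 reduces to the concavity of the EM map (see [12]), together with the fact that positive increasing concave maps do not expand $|\log(x/x')|$ (see [10]). Weighting a non-expanded distance by a Lyapunov function is a device from the theory of Markov chains [5]. The proof of Lemma 2 adapts the cone method for invariant manifolds [6, Section 6.2].

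### 5.4 Concentration of $M_n$

Let $R:=M_n-M$. We define $\mathcal E$ as the event that the observations span $\mathbb R^d$ and the conclusions of the following lemma hold.

**Lemma 7.** *Suppose $\epsilon\le1$. With probability at least $1-\delta$, for all $\theta$,*
$$|\partial_xR_x|\le C\epsilon s_+^2,\qquad\|\partial_xR_w\|=\|\partial_wR_x\|\le C\epsilon s_+,\qquad\|\partial_wR_w\|\le C\epsilon,\tag{5.7}$$
$$|R_x|/s_++\|R_w\|\le C\epsilon\min\{1,\ s_+|x|+\|w\|\}.\tag{5.8}$$
*On $\mathcal K$, the factor $s_+$ in (5.7) may be replaced by $q(x)$. Also, $\|R(\theta^*)\|\le C\epsilon s_-$.*

*Proof.* The vector $\tilde Y:=(1,U/s_+,W)\in\mathbb R^{d+1}$ is sub-Gaussian with an absolute constant. For a unit vector $v$, put
$$\varphi:=\langle v,\tilde Y\rangle^2,\qquad S_v:=\sup_H|(\mathbb E_n-\mathbb E)\varphi\,1_H(Y)|,$$
where $H$ ranges over open affine half-spaces and $\mathbb R^d$. For a class of sets of VC dimension $m$, the expectation of such a supremum is at most $C\sqrt{m\,\mathbb E\varphi^2/n}$ [11, Theorems 2.6.4 and 2.14.1]. Thus $\mathbb ES_v\le C\sqrt{d/n}$.

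For the deviation we follow Yurinskii [14]. The $i$th Doob martingale difference of $S_v$ is bounded in absolute value by $(\varphi(Y_i)+\mathbb E\varphi)/n$. Since $\varphi$ is sub-exponential, the martingale Bernstein inequality gives
$$\mathbb P(S_v>\mathbb ES_v+u)\le\exp\{-cn\min(u,u^2)\}.$$
Take $u=C\epsilon$ and a union bound over a $1/4$-net of at most $9^{d+1}$ unit vectors. With probability at least $1-\delta/2$, we get $\|(\mathbb E_n-\mathbb E)\tilde Y\tilde Y^\top1_H\|\le C\epsilon$ for every $H$.

A smooth $f$ of bounded variation can be written as $f(t)=f(-\infty)+\int f'(u)1\{t>u\}\,du$. So, simultaneously for all such $f$ and all $\theta$,
$$\|(\mathbb E_n-\mathbb E)\tilde Y\tilde Y^\top f(\langle\theta,Y\rangle)\|\le C\epsilon\Big(\|f\|_\infty+\int|f'|\Big).\tag{5.9}$$
The choice $f=\operatorname{sech}^2$ gives (5.7). The choice $f=\tanh$ gives the first bound in the minimum in (5.8). The second follows by integrating (5.7) from $R(0)=0$.

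On $\mathcal K$, substitute $xU=\langle\theta,Y\rangle-\langle w,W\rangle$ in the entries of $J_n-J$. Apply (5.9) with $f(t)=t^j\operatorname{sech}^2t$ for $j=0,1,2$, and use $\|w\|\le r$. This gives $x^2|\partial_xR_x|+|x|\,\|\partial_xR_w\|\le C\epsilon$, which is the claimed refinement.

Finally, $u\tanh(su)$ is an even, $2$-Lipschitz function of $u$. Gaussian concentration gives $|R_x(\theta^*)|\le C\epsilon$ with probability at least $1-\delta/2$. Combined with (5.8), this proves the last assertion. ∎

### 5.5 Stability of the sample iterates

*Proof of Lemma 1.* The cylinder $\mathcal K$ is the unit ball of the norm
$$\|\theta\|_{\mathcal K}:=\max\{|x|/(rs),\ \|w\|/(rs_-)\}.$$
Put $m:=\max\{\|\theta\|_{\mathcal K},1\}$. By Lemma 6 and the monotonicity of $y/\sqrt{1+y^2}$,
$$\frac{\|M_w\|}{rs_-}\le\frac m{\sqrt{1+4s_-^2}},\qquad\text{and, if }s\le1,\qquad\frac{|M_x|}{rs}\le\frac{(1+s^2)m}{\sqrt{1+4s^2}}.$$
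For $s\ge1$, use instead $|M_x|\le\mathbb E|U|\le\sqrt2s_+$. In every case, $\|M(\theta)\|_{\mathcal K}\le(1-s_-^2/10)m$.

By (5.8), $\|R(\theta)\|_{\mathcal K}\le C\epsilon m$. Hence (3.5) gives
$$\|M_n(\theta)\|_{\mathcal K}\le(1-s_-^2/20)m.$$
The bounds $|M_x|\le\sqrt2s_+$ and $\|M_w\|\le1$, together with (5.8), also show that $\|M_n(\theta)\|_{\mathcal K}\le1/s_-$ for every $\theta$. The lemma follows. ∎

*Proof of Lemma 2.* Define the slopes
$$\eta_0:=\frac{L_0\epsilon}{s_+s_-^2},\qquad\eta:=\frac{L\epsilon}{s_+s_-^2}.$$
We will choose $L_0$ first and then $L>L_0$, both depending only on $r$. The constant $c_0$ is chosen last, and is small enough that $s_+\eta\le1$.

*Step 1: two invariant cones.* Let $\mathcal C_\pm:=\{\theta\in\mathcal K:\pm x>\eta_0\|w\|\}$. On $\mathcal C_+$, inequality (5.8) and Lemma 6 give
$$|R_x|+\|R_w\|\le C\Big(\epsilon+\frac{s_-^2}{L_0}\Big)s_+\min\{1,s_+x\}\le C\Big(\epsilon+\frac{s_-^2}{L_0}\Big)Tx,$$
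where $C$ does not depend on $L_0$. For large $L_0$ and small $c_0$, this is less than $s_-^2Tx/2$. Therefore
$$(M_n)_x-\eta_0\|(M_n)_w\|\ge(T-A)x-|R_x|-\|R_w\|>0.$$
So $M_n$ preserves $\mathcal C_+$, and by symmetry it preserves $\mathcal C_-$. We now fix $L_0$.

*Step 2: the orbits that avoid both cones.* Define $\mathcal G$ as the set of points of $\mathcal K$ whose orbits never enter $\mathcal C_+\cup\mathcal C_-$. It is symmetric, and $M_n(\mathcal G)\subset\mathcal G$.

On any segment $[-rs,rs]\times\{w\}$ in $\mathcal K$, the points that eventually enter $\mathcal C_+$ and those that eventually enter $\mathcal C_-$ form disjoint, relatively open sets. Each contains an endpoint. By connectedness, the segment meets $\mathcal G$.

On $\mathcal G$ we have $s_+|x|\le\|w\|$, so Lemma 6 and (5.8) give
$$\|(M_n)_w\|\le\big[(1+\|w\|^2)^{-1/2}+C\epsilon\big]\|w\|.$$
The right side is increasing and concave in $\|w\|$, and its positive fixed point is $O(\sqrt\epsilon)$. Hence every orbit in $\mathcal G$ eventually remains in a convex set
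$$\{\mu^2+\rho^2\le C\epsilon\},\qquad\text{on which }A\ge1-C\epsilon.\tag{5.10}$$

*Step 3: the Jacobian near $\mathcal G$.* The set $\mathcal G$ lies in the convex slab $\{\theta\in\mathcal K:|x|\le rL_0\epsilon/s\}$. In this slab, $|\mu|\le C\epsilon$, $x^2\le C\epsilon$ and $A\ge c$. By Lemma 4, $A'(0,\rho)=0$ and $A''(0,\rho)\le0$. Thus $|A'|\le C\epsilon$ and $-C\le A''\le C\epsilon$ in the slab. Substituting in (5.1) and adding (5.7), we obtain
$$(J_n)_{xx}\ge(1+s^2)A-C\epsilon s_+^2,\qquad\|(J_n)_{xw}\|\le C\epsilon s_+,\qquad\|(J_n)_{ww}\|\le A+C\epsilon.\tag{5.11}$$
The last bound uses the positive semidefiniteness of $J_n$.

*Step 4: the Lipschitz bound.* Suppose two points of $\mathcal G$ differ by a vector $u$ with $u_x>\eta\|u_w\|$. Let $u'$ be the difference of their images, and let $\tilde A\ge c$ be the average of $A$ over the segment joining them. Note that $\epsilon s_+^2\le c_0s^2$ and $\epsilon s_+/\eta=s^2/L$. For large $L$ and small $c_0$, (5.11) gives
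$$u_x'\ge\big[(1+s^2)\tilde A-Cc_0s^2-Cs^2/L\big]u_x\ge(1+s^2/2)\tilde Au_x,$$
$$\eta\|u'_w\|\le(\tilde A+C\epsilon)u_x<u_x'.$$
The inequality $u_x>\eta\|u_w\|$ therefore persists along the two orbits. By (5.10), $u_x$ is eventually multiplied by at least $1+s_-^2/4$ at every step. This contradicts the boundedness of $\mathcal K$.

It follows that $\mathcal G$ meets each segment of Step 2 exactly once, and that it is the graph of an odd $\eta$-Lipschitz function. A fixed point in $\mathcal G$ satisfies (5.10), so (5.11) gives $(J_n)_{xx}>1$ there. Such a point is not a local maximum of $\ell_n$. ∎

*Proof of Lemma 3.* Lemmas 6 and 7 give $T\ge c$ and $\|J_n-J\|\le C\epsilon(1+q^2)\le C\epsilon T$. Lemma 7 also gives both bounds on $M_n-M$. It remains to compare heights.

By symmetry and Lemma 2, we may assume $h:=h(\theta)>0$. Let $\theta^\circ:=(g(w),w)$. We have $|g(w)|\le\eta\|w\|\le C\epsilon/s$, so $s_+|g(w)|\le1$ and $1+s_+|x|\le2+s_+h$. With $T=T(\theta)$, Lemma 6 then gives
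$$s_+\min\{1,s_+h\}\le\frac{3s_+^2h}{2+s_+h}\le CTh.\tag{5.12}$$

On $\mathcal K$, the derivative $\partial_xA=sA'+xA''$ is bounded by $Cs$, and the same holds for $\bar A$. Both functions take values in $[0,1]$, and $h\le Cs$. Hence
$$|A(\theta)-A(\theta^\circ)|+|\bar A(\theta)-\bar A(\theta^\circ)|\le Cs_-\min\{1,s_+h\}\le C\frac{s_-}{s_+}Th.$$
In particular, $|T(\theta)-T(\theta^\circ)|\le CsTh$. By (2.1),
$$|M_x(\theta)-M_x(\theta^\circ)-Th|=|g(w)|\,|T(\theta)-T(\theta^\circ)|\le C\epsilon Th,$$
$$\eta\|M_w(\theta)-M_w(\theta^\circ)\|=\eta\|w\|\,|A(\theta)-A(\theta^\circ)|\le C\epsilon Th.$$

For the sampling error, note that $q\le s_+$ and $\int_{\mathbb R}q^2=4s_+$. Lemma 7 and (5.12) give
$$\|R(\theta)-R(\theta^\circ)\|\le C\epsilon\int_{g(w)}^x(1+q(y)^2)\,dy\le C\epsilon\big(h+s_+\min\{1,s_+h\}\big)\le C\epsilon Th.$$

Finally, put $u:=M_n(\theta)-M_n(\theta^\circ)$. Since $h(M_n(\theta^\circ))=0$ and $g$ is $\eta$-Lipschitz, we have $|h(M_n(\theta))-u_x|\le\eta\|u_w\|$. The last three displays now yield $|h(M_n(\theta))-Th|\le C\epsilon Th$. ∎

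## References

[1] Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120.

[2] Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*. arXiv:1609.00368.

[3] Daskalakis, C., Tzamos, C. and Zampetakis, M. (2018). A converse to Banach's fixed point theorem and its CLS-completeness. *STOC*. arXiv:1702.07339.

[4] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

[5] Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* **149** 223–259.

[6] Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press.

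[7] Klusowski, J. M. and Brinda, W. D. (2016). Statistical guarantees for estimating the centers of a two-component Gaussian mixture by EM. arXiv:1608.02280.

[8] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

[9] Meyers, P. R. (1967). A converse to Banach's contraction theorem. *J. Res. Nat. Bur. Standards* **71B** 73–76.

[10] Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* **14** 438–443.

[11] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[12] Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* **4** 143–220.

[13] Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*. arXiv:1608.07630.

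[14] Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.* **6** 473–499.
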